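# WHEN FEDERATED AGENT REINFORCEMENT LEARNING BEATS CENTRALIZED TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated training of agents is usually judged by how closely it tracks centralized training on the pooled tasks. We prove that it can succeed where centralized training fails. Consider KL-regularized log-linear agents, and suppose that each client's own action values are linear in the features and that the clients share an optimal policy. Then plain averaging of sufficiently long local policy-gradient runs reaches the **global optimum** at rate $O(1/T)$ in the number of rounds. Any number of clients may take part in a round, and no bound is placed on the differences between their tasks, dynamics or rewards. Under the same assumptions, *every* continuous ascent method on the pooled objective can stay below success rate $\varepsilon$ when $1-\varepsilon$ is attainable. For full natural-gradient steps the threshold is exact: at horizon $H$, **$H$ local steps suffice and $H-1$ do not**. Finally, for unregularized GRPO in a separable one-decision model, long local training raises the worst-case success rate from $O(\alpha)$, where $\alpha$ is the base success rate, to a limit of exactly **$3/4$**.

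## 1 INTRODUCTION

LLM agents improve by reinforcement learning on tasks that often cannot leave their users' devices. *Federated Agent Reinforcement Learning* (henceforth FARL) therefore proposed FEDAGENT, in which clients optimize the policy locally and a server averages their models.

The theory and the experiments in FARL point in different directions. Its convergence theorem assumes a Polyak–Łojasiewicz (PL) inequality for the pooled objective, and its error floor grows with the number of local steps. In its experiments, more local steps help, and FEDAGENT has a higher overall success rate than centralized training in all eight model–benchmark pairs. An analysis that treats local steps as an error relative to centralized ascent cannot predict such an advantage. This raises the question: ***can local training and model averaging learn what centralized policy optimization cannot?***

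We show that they can. Pooling can create bad local optima out of tasks that separately have none, because the gradient at an early decision reflects the agent's present incompetence at later ones. A client that trains for longer repairs the later decisions before it reports. Its update then points towards its own optimal set, and averaging these updates solves a convex feasibility problem.

We prove three results.

- **Global convergence (Theorem 1).** FEDAGENT finds a globally optimal policy in multi-step stochastic environments with function approximation. It needs neither a PL inequality nor a bound on gradient dissimilarity.
- **Separation and an exact threshold (Theorem 2).** Under the same assumptions, centralized ascent can fail almost completely. So can federated natural gradient with fewer than $H$ local steps.
- **A guarantee independent of hardness (Theorem 3).** For one-decision tasks without regularization, we determine the worst-case value of every length of local training. We also give explicit finite-sample bounds.

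## 2 FEDAGENT WITH LOG-LINEAR AGENTS

**Agents and clients.** Each client $k\in[K]$ has an MDP with horizon $H$, finitely many states and actions, and bounded rewards. A state records the task and the step index, and it may be a whole interaction history. Unreachable states are discarded. Given a base policy $\pi_{\rm ref}$ with full support and features $\phi(s,a)\in\mathbb R^d$ of norm at most one, the agent is
$$\pi_\theta(a|s)\propto\pi_{\rm ref}(a|s)\,e^{\langle\theta,\phi(s,a)\rangle}.$$

**Local and pooled objectives.** For $\beta>0$, client $k$ maximizes
$$J_k(\pi)=\mathbb E_k^\pi\sum_{h=1}^H\Big[r_h-\beta\log\frac{\pi(a_h|s_h)}{\pi_{\rm ref}(a_h|s_h)}\Big].$$
Let $V_k^\pi$ be the corresponding value function, and let $Q_k^\pi(s,a)=\mathbb E[r+V_k^\pi(s')\mid s,a]$. We write $J_k(\theta)=J_k(\pi_\theta)$, denote the maximum over *all* policies by $J_k^\star$, and set $\Theta_k=\{\theta:J_k(\theta)=J_k^\star\}$. Centralized training ascends $J_{\rm pool}=\frac1K\sum_kJ_k$.

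---

**Algorithm 1** FEDAGENT

1. Set $\theta_0=0$.
2. In round $t$, draw $M$ clients uniformly without replacement.
3. Each of them trains locally, starting from $\theta_t$.
4. Let $\theta_{t+1}$ be the average of the $M$ returned models.

---

**Local training.** We consider three local solvers.

- *Sampled steps* are $\tau$ updates $\theta\leftarrow\theta+\eta g$. Here $g$ is unbiased for $\nabla J_k(\theta)$ and bounded when $\theta$ is bounded, as in REINFORCE.
- *Gradient flow* runs $\dot\theta=\nabla J_k(\theta)$ for time $\lambda$. It is the small-step limit of sampled steps with $\eta\tau=\lambda$.
- *Natural steps* are $\tau$ updates $\theta\leftarrow\theta+\beta^{-1}F_k(\theta)^\dagger\nabla J_k(\theta)$, where $F_k$ is the Fisher matrix of the client's trajectories.

Call a function of $(s,a)$ *linear* if it has the form $\langle w,\phi(s,a)\rangle+c(s)$.

**Assumption 1** (Client-wise linear values). *For every $k$ and $\theta$, the function $Q_k^{\pi_\theta}$ is linear on the states of client $k$.*

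The weight $w$ may depend on the client. The assumption holds if each client has its own linear MDP. It also holds, for arbitrary dynamics and rewards, if the features within each client's task pool are linearly independent. The model therefore has to be expressive enough for one client at a time. The pooled action values need not be linear.

## 3 THEORETICAL ANALYSIS ON GLOBAL CONVERGENCE

Throughout, $\tilde\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

**Theorem 1** (Global convergence of FEDAGENT). *Under Assumption 1, every $\Theta_k$ is a nonempty affine subspace. Fix $T\ge1$, $1\le M\le K$ and any $\bar\theta$, and put $\zeta_\star^2=\frac1K\sum_k\operatorname{dist}(\bar\theta,\Theta_k)^2$. Then*
$$\mathbb E\,\frac1K\sum_k\big[J_k^\star-J_k(\tilde\theta)\big]\;\le\;\beta H\Big(\frac{\|\bar\theta\|^2}{T}+9\zeta_\star^2\Big)\tag{1}$$
*holds in each of the following cases:*

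*(a) gradient flow with any $\lambda\ge\lambda_0$, where $\lambda_0<\infty$ depends on the clients' objectives, on $\bar\theta$ and, only if $\zeta_\star>0$, on $T$;*

*(b) natural steps with any $\tau\ge H$;*

*(c) sampled steps with $\eta\tau=\lambda\ge\lambda_0$ fixed, up to an additive term that vanishes as $\eta\to0$.*

*If $\zeta_\star=0$, then in cases (a) and (b) we also have $J_k(\theta_t)\to J_k^\star$ almost surely for every $k$.*

**Remark.** The proof is in Appendix A. The theorem has the following consequences and one limitation.

1. **Only disagreement between optima creates a floor.** If the clients share an optimal parameter, we can take $\zeta_\star=0$. Preference, coverage and hardness heterogeneity then add no term to (1).
2. **Partial participation is free.** The bound is the same for $M=1$ and $M=K$.
3. **There is no drift term.** One bound covers all $\lambda\ge\lambda_0$. The stepsize $\eta=1/(L\tau)$ in FARL fixes $\lambda=1/L$, so its analysis does not address this regime.
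4. **The local cost is explicit only for natural steps.** We obtain $\lambda_0$ by compactness and do not claim that it is polynomial.

The regularizer can also serve purely as a tool for maximizing the ordinary return. Let $B=H\log(1/\min\pi_{\rm ref})$. Let $\kappa$ be such that, on each client, every linear function bounded by one has a representation with $\|w\|\le\kappa$.

**Corollary 1** (Shared linear $Q^\star$). *Suppose that Assumption 1 holds and that the clients' unregularized optimal action values are linear with a common weight $w^\star$. In the cases of Theorem 1 with $\bar\theta=w^\star/\beta$, the expected unregularized suboptimality of $\tilde\theta$, averaged over clients, is at most*
$$\frac{H\|w^\star\|^2}{\beta T}+\beta\,(9H\kappa^2B^2+B).$$
*For $\beta=T^{-1/2}$ this is $O(T^{-1/2})$.*

## 4 IMPACT OF THE NUMBER OF LOCAL STEPS

Centralized training has no counterpart of Theorem 1, and neither does federated natural gradient with short rounds.

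**Theorem 2** (Separation and threshold). *Let $H\ge2$ and $0<\varepsilon\le1/4$. There are $\beta>0$ and a federation with binary outcome rewards that satisfies Assumption 1, whose clients share an optimal parameter with success rate at least $1-\varepsilon$, and for which the following hold.*

*(a) The pooled success rate is at most $\varepsilon$ along every continuous path from $\theta_0$ on which $J_{\rm pool}$ is nondecreasing.*

*(b) FEDAGENT with $M=K$ and any number $\tau<H$ of natural steps has success rate at most $\varepsilon$ in every round.*

*There is also a federation satisfying the hypotheses of Corollary 1, with optimal success rate one, for which (a) and (b) hold for every $\beta>0$.*

**Remark.** The proof is in Appendix B.

1. **Preconditioning does not help centralized training.** Part (a) covers gradient flow, natural gradient flow and every other continuous monotone method, however long it runs.
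2. **The horizon is the exact threshold.** By Theorems 1(b) and 2(b), averaging after $\tau$ natural steps solves all such federations if and only if $\tau\ge H$. Additional communication cannot make up for one missing local step.

## 5 IMPACT OF TASK HARDNESS

We now remove the regularizer and assume only a margin. In a simpler task model, the effect of local training on GRPO (Shao et al., 2024) can be computed exactly.

**Tasks.** Each client holds $n$ tasks. Task $i$ is a choice between a right and a wrong action. It succeeds with probability $\sigma(z_i)$, where $\sigma$ is the logistic function and $z_i=b_i+\langle\theta,\phi_i\rangle$. Features are orthonormal within a client. Across clients we require only *separability*: some unit vector $w$ satisfies $\langle w,\phi_i\rangle\ge\gamma>0$ for all $i$. Let $P(\theta)$ be the mean success probability over all $Kn$ tasks.

**Local steps.** A step draws a local task uniformly, samples $G\ge2$ rollouts, and takes one GRPO gradient step. It skips groups with fewer than $m$ failures, where $1\le m<G$. Thus $m=1$ is ordinary GRPO. A group with $S$ successes, $1\le S\le G-m$, adds $\eta\sqrt{S(G-S)}\,\phi_i/G$ to $\theta$. The expected change in the drawn task's logit is $\eta v(z_i)$, where
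$$v(z)=\sum_{S=1}^{G-m}\binom GS\frac{\sqrt{S(G-S)}}G\,\sigma(z)^S\sigma(-z)^{G-S}.$$

**Noiseless dynamics.** In this section $\lambda=\eta\tau/n$ is the local time per task. Let $\Phi_s$ be the flow of $\dot z=v(z)$, and let $\psi_\lambda(z)=\Phi_\lambda(z)-z$. With full participation and small steps, FEDAGENT becomes
$$\theta_{t+1}=\theta_t+\frac1K\sum_i\psi_\lambda(z_i)\,\phi_i.\tag{2}$$
Centralized full-batch GRPO with stepsize $\eta\le2/G$ is (2) with $\psi_0:=\eta v/n$. For $\lambda\ge0$, define
$$\Psi_\lambda(z)=\int_{-\infty}^z\psi_\lambda\Big/\int_{-\infty}^\infty\psi_\lambda .$$
Let $W_\lambda(\alpha)$ be the infimum of $\lim_tP(\theta_t)$ under (2), over all separable federations in which every base success probability $\sigma(b_i)$ is at least $\alpha$.

**Theorem 3** (Exact value of local training). *Let $0<\alpha<1$. The constant $C$ depends only on $G$.*

*(a) $W_\lambda(\alpha)=\Psi_\lambda(\sigma^{-1}(\alpha))$. The centralized baseline satisfies $W_0(\alpha)\le C\alpha$, whereas*
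$$\lim_{\lambda\to\infty}W_\lambda(\alpha)=1-\frac1{(m+1)^2}.$$

*(b) If $m=1$ and $\alpha\le1/2$, then $W_\lambda(\alpha)>W_0(\alpha)$ for every $\lambda>0$.*

*(c) On each of these federations, for $\lambda\ge2$, Algorithm 1 with sampled clients, tasks and rollouts satisfies*
$$\mathbb E\,P(\tilde\theta)\ge1-\frac1{(m+1)^2}-C\Big(\frac{\log(2/\alpha)}{\log\lambda}+\frac1{\gamma\sqrt{nT}}+\frac TM+Tn\lambda^3\eta\Big).$$
*The term $T/M$ can be dropped if $M=K$.*

**Remark.** The proof is in Appendix C.

1. **The limit does not depend on hardness.** It is $3/4$ for ordinary GRPO and $1-1/G^2$ for $m=G-1$.
2. **Hardness costs only local work.** Coming within $\varepsilon$ of the limit takes $O(1/(n\gamma^2\varepsilon^2))$ rounds. For fixed $\varepsilon$ and $G$, both $M$ and $\tau$ can be polynomial in $1/\alpha$, $1/\gamma$ and $n$.
3. **Easy tasks can lose.** Since $W_0(\alpha)\to1$ as $\alpha\to1$, long unregularized local training worsens the guarantee when the base model is already strong.

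## 6 RELATED WORK

Analyses of federated policy gradient typically compare local steps with ascent on the pooled objective. They obtain stationarity (Wang et al., 2024), or global guarantees when that objective is gradient dominated (F. Zhu et al., 2024; He & Joshi, 2026; FARL). Other global results treat tabular policies up to a heterogeneity gap (Labbi et al., 2025) or assume shared dynamics (Yang et al., 2024). In convex learning, local steps can worsen or improve the rate (Woodworth et al., 2020; Crawshaw et al., 2025). In our setting they decide whether a good policy is found at all.

The view of long local training as a step towards a solution set is due to Nichol et al. (2018), and H. Zhu et al. (2024) develop it for overparameterized supervised learning. Charles & Konečný (2021) describe local-update methods by surrogate losses. Our averaging step is the classical argument for averaged projections (Bauschke & Borwein, 1996). Applying it requires local policy gradient to reach the solution set. Mei et al. (2020) prove this for tabular policies, and Chen et al. (2026) prove it for log-linear policies under feature conditions that exclude finite action sets. Lemmas 1 and 2 supply the case we need. That a full natural step is soft policy iteration is well known (Cen et al., 2022).

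Bhandari & Russo (2024) observed that a policy class containing the optimum can still have bad local optima, and DeWeese & Qu (2026) escape such optima with multi-step gradients. Linear $Q^\star$ alone does not permit sample-efficient learning in general (Weisz et al., 2021). For centralized learning from binary rewards, Davis & Recht (2025) identify the objective that GRPO ascends, Mousavi-Hosseini & Erdogdu (2026) give guarantees under a margin, and *Solvable Yet Lost* (2027) studies group updates, including rules that require a minimum number of failures. The contribution of Theorem 3 is the dependence on $\lambda$.

## 7 CONCLUSION

Centralized policy optimization is not an upper bound on FEDAGENT. For regularized log-linear agents with client-wise linear values, long local training and averaging find a shared optimal policy that ascent on the pooled tasks can miss. Our results do not establish that this mechanism causes the gains measured on LLMs. Extending them to nonlinear policies, and extending Theorem 3 to multi-step tasks, remain open.

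## A PROOF OF THE GLOBAL CONVERGENCE

### A.1 PROOF SKETCH

The main obstacle is that a local run might escape to infinity, where softmax gradients vanish. We exclude this with a one-sided PL inequality that holds near every policy, including those with zero entries. Compactness then gives a time after which every client has halved its distance to $\Theta_k$. Local updates are orthogonal to $\Theta_k$, so this progress also reduces the distance to any common optimum, and it survives averaging.

### A.2 A MORE DETAILED PROOF

**A. Identities.** In Steps A–C we fix a client and drop $k$. Let $d^\pi(s)$ be the probability of visiting $s$. The quantities $d^\pi,V^\pi,Q^\pi$ and $J$ are continuous on the compact set of all Markov policies. For $\pi$ with full support, put
$$A(s,a)=Q^\pi(s,a)-\beta\log\frac{\pi(a|s)}{\pi_{\rm ref}(a|s)}-V^\pi(s),$$
so that $\sum_a\pi(a|s)A(s,a)=0$. Telescoping $V^\pi$ along the trajectories of any policy $\bar\pi$ gives
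$$J(\bar\pi)-J(\pi)=\sum_sd^{\bar\pi}(s)\Big[\sum_a\bar\pi(a|s)A(s,a)-\beta\,\mathrm{KL}(\bar\pi_s\|\pi_s)\Big].\tag{3}$$
For $\pi=\pi_\theta$, the policy gradient theorem gives, for every linear $f=\langle w,\phi\rangle+c(s)$,
$$\langle w,\nabla J(\theta)\rangle=\sum_{s,a}d^\pi(s)\,\pi(a|s)\,A(s,a)\,f(s,a).\tag{4}$$
By Assumption 1, $A$ is itself linear. Also $\sum_a\pi(a|s)|A(s,a)|$ is uniformly bounded, because $x\log x$ is bounded on $(0,1]$. Hence $\nabla J$ is smooth and bounded, and its flow exists for all time.

**B. A client alone reaches its optimum.**

**Lemma 1** (One-sided PL inequality). *Every policy $\bar\pi$ has a neighborhood and a constant $C$ such that $J(\bar\pi)-J(\theta)\le C\|\nabla J(\theta)\|^2$ whenever $\pi_\theta$ lies in that neighborhood.*

*Proof.* Write $\pi=\pi_\theta$. We may assume $\Delta:=J(\bar\pi)-J(\pi)>0$. The positive constants $c,C$ below do not depend on $\theta$.

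Let $\bar S=\{s:d^{\bar\pi}(s)>0\}$. Divide the pairs with $s\in\bar S$ into $E_1$, where $\bar\pi(a|s)>0$, and $E_2$, where $\bar\pi(a|s)=0$. Define
$$X^2=\sum_{E_1}A(s,a)^2,\qquad Y=\sum_{E_2}\pi(a|s)A(s,a).$$
Near $\bar\pi$ we have $d^\pi(s)\pi(a|s)\ge c$ on $E_1$. On $E_2$ we have $A\ge1$, since $-\log\pi(a|s)$ is large there. Moreover $Y\to0$ as $\pi\to\bar\pi$.

Let $X_s^2$ and $Y_s$ be the contributions of a state $s\in\bar S$. Since $\sum_a\bar\pi A=\sum_a(\bar\pi-\pi)A$, Pinsker's inequality bounds the bracket in (3) by
$$\|\bar\pi_s-\pi_s\|_1X_s-Y_s-\frac\beta2\|\bar\pi_s-\pi_s\|_1^2\le\frac{X_s^2}{2\beta}-Y_s .$$
Therefore
$$0<\Delta\le\frac{X^2}{2\beta}-cY.\tag{5}$$
In particular $X>0$ and $Y\le CX^2$, and so $Y\le C\sqrt Y\,X$.

A trajectory can leave $\bar S$ only through a pair in $E_2$. Thus $d^\pi(s)\le\sum_{E_2}\pi\le Y$ for $s\notin\bar S$, which gives
$$\sum_{(s,a)\notin E_1}d^\pi(s)\,\pi(a|s)\,|A(s,a)|\le CY.$$
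The restriction of $A$ to $E_1$ lies in the range of the fixed linear map that sends a weight and a state baseline to the values on $E_1$. It therefore has a preimage of norm at most $CX$. This gives a linear function $f$ that equals $A$ on $E_1$, satisfies $|f|\le CX$ everywhere, and has weight $\|w\|\le CX$. By (4),
$$CX\|\nabla J(\theta)\|\ge cX^2-CXY\ge(c-C\sqrt Y)X^2.$$
In a small enough neighborhood it follows that $X\le C\|\nabla J(\theta)\|$. Now apply (5). $\square$

**Lemma 2** (Local convergence). *From every starting point, the gradient flow converges to a finite parameter whose policy $\pi^\star$ is the unique optimal policy. For every policy $\pi$,*
$$J^\star-J(\pi)=\beta\sum_sd^\pi(s)\,\mathrm{KL}(\pi_s\|\pi_s^\star).\tag{6}$$

*Proof.* The value $J(\theta(t))$ increases to a limit $J_\infty$. The limit points of $\pi_{\theta(t)}$ form a compact set on which $J=J_\infty$. Finitely many neighborhoods from Lemma 1 cover this set, and their union contains $\pi_{\theta(t)}$ for all large $t$. So eventually
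$$\Delta(t):=J_\infty-J(\theta(t))\le C\|\nabla J\|^2.$$
We now use Łojasiewicz's length argument. While $\Delta>0$,
$$-\frac d{dt}\sqrt\Delta=\frac{\|\nabla J\|^2}{2\sqrt\Delta}\ge\frac{\|\dot\theta\|}{2\sqrt C},$$
and if $\Delta=0$ the flow is stationary. The path thus has finite length and converges to a critical point.

At that point, (4) with $f=A$ gives $A\equiv0$, because every pair has positive probability. Identity (3) then becomes (6), which proves optimality and uniqueness. $\square$

**C. A uniform local training time.** Let $L$ be the span of the differences $\phi(s,a)-\phi(s,a')$ over the client's states. Two parameters induce the same policy on these states exactly when their difference lies in $L^\perp$. Hence $\nabla J\in L$, and $\Theta=\theta^\star+L^\perp$ for a unique $\theta^\star\in L$.

**Lemma 3** (Halving). *For every bounded set of starting points there is $\lambda_0$ such that flowing for any time $\lambda\ge\lambda_0$ at least halves the distance to $\Theta$.*

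*Proof.* We may work in $L$. By (6), the Hessian of $J$ at $\theta^\star$ is $-\beta F(\theta^\star)$, where $F(\theta)=\sum_sd^{\pi_\theta}(s)\operatorname{Cov}_{\pi_\theta(\cdot|s)}(\phi)$ is positive definite on $L$. So there are $\mu>0$ and an open ball centered at $\theta^\star$ on which
$$\langle\nabla J(\theta),\theta-\theta^\star\rangle\le-\mu\|\theta-\theta^\star\|^2.$$
Inside this ball the distance to $\theta^\star$ decays at least as fast as $e^{-\mu t}$.

By Lemma 2, every trajectory enters the ball. By continuity of the flow and compactness, all trajectories from the bounded set are inside it by a common time $\lambda_1$. At that time their distance is at most its initial value, whether they started inside the ball or outside it. Take $\lambda_0=\lambda_1+\mu^{-1}\log2$. $\square$

**D. Averaging.** Choose $\lambda_0$ so that Lemma 3 holds for every client on the ball
$$\|\theta-\bar\theta\|^2\le\|\bar\theta\|^2+9TK\zeta_\star^2.$$
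Suppose that client $k$ moves from a point $\theta$ of this ball to $\theta'$. Let $r,r',q$ be the projections onto $L_k$ of $\theta-\theta_k^\star$, $\theta'-\theta_k^\star$ and $\bar\theta-\theta_k^\star$. Their norms are the respective distances to $\Theta_k$. Since $\theta'-\theta\in L_k$ and $\|r'\|\le\|r\|/2$,
$$\begin{aligned}\|\theta'-\bar\theta\|^2-\|\theta-\bar\theta\|^2&=\|r'\|^2-\|r\|^2+2\langle q,r-r'\rangle\\&\le-\tfrac34\|r\|^2+3\|q\|\|r\|\le-\tfrac12\|r\|^2+9\|q\|^2.\end{aligned}$$
The squared norm is convex and $\|q\|^2\le K\zeta_\star^2$. By induction, $\theta_0,\dots,\theta_T$ therefore stay in the ball.

Put $D_t^2=\frac1K\sum_k\operatorname{dist}(\theta_t,\Theta_k)^2$. Averaging over the choice of clients gives
$$\mathbb E\|\theta_{t+1}-\bar\theta\|^2\le\mathbb E\|\theta_t-\bar\theta\|^2-\tfrac12\mathbb ED_t^2+9\zeta_\star^2,$$
and hence
$$\frac1T\sum_{t<T}\mathbb ED_t^2\le\frac{2\|\bar\theta\|^2}T+18\zeta_\star^2.\tag{7}$$
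Hoeffding's lemma and $\|\phi\|\le1$ give $\mathrm{KL}(\pi_\theta(\cdot|s)\|\pi_{\theta'}(\cdot|s))\le\|\theta-\theta'\|^2/2$. With (6), this yields
$$J_k^\star-J_k(\theta)\le\tfrac12\beta H\operatorname{dist}(\theta,\Theta_k)^2.$$
Combining this with (7) proves (a). If $\zeta_\star=0$, the ball does not depend on $T$ and $\sum_t\mathbb ED_t^2<\infty$. Thus $D_t\to0$ almost surely.

**E. Natural steps.** Let $w$ be a weight for $Q_k^{\pi_\theta}$. By (4), $\nabla J_k=F_k(w-\beta\theta)$, and $F_k$ has range $L_k$. A natural step therefore moves within $L_k$ and replaces the $L_k$-component of $\theta$ by that of $w/\beta$. On the client's states, the new policy is proportional to $\pi_{\rm ref}\exp(Q_k^{\pi_\theta}/\beta)$.

The optimal policy is a fixed point of this update, because $A\equiv0$ for it. The action values at a layer depend only on the policy at later layers. By backward induction, the last $i$ layers are optimal after $i$ steps. For $\tau\ge H$ we thus have $r'=0$ in Step D, which proves (b).

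**F. Sampled steps.** Fix a bounded set of starting points, and stop a local run if it strays a distance one from the flow. Up to that time, its accumulated noise is a martingale with second moment $O(\tau\eta^2)=O(\lambda\eta)$, and $\nabla J_k$ is Lipschitz on the region visited. By Doob's and Grönwall's inequalities, the endpoint converges in probability to that of the flow as $\eta\to0$, uniformly over the starting points.

Couple the choices of clients. By induction on $t$, the first $T$ server iterates converge in probability to those of case (a). Each $J_k$ is bounded and continuous, so (c) follows. $\square$

**G. Proof of Corollary 1.** The expected penalty of any policy, from any state, lies in $[0,\beta B]$. So the regularized and unregularized optimal action values differ by at most $\beta B$. Both are linear. The regularized ones therefore have a weight $w^\star+w_k'$ with $\|w_k'\|\le\kappa\beta B$.

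Now $(w^\star+w_k')/\beta\in\Theta_k$, so $\zeta_\star\le\kappa B$ for $\bar\theta=w^\star/\beta$. Finally, unregularized suboptimality exceeds regularized suboptimality by at most $\beta B$. Apply (1). $\square$

## B PROOF OF THE SEPARATION

**A. The federation.** Put $\delta=\varepsilon/(2H)$, $c_h=2\delta(H-h)$ and $K=1+\lceil1/\delta\rceil$. Each task is a chain of $H$ layers with two actions, *stop* and *go*.

- Stopping at layer $h$ ends the task, which then succeeds with probability $c_h$. Ended tasks are padded with one-action states.
- Going leads to the next layer. Going at layer $H$ succeeds with certainty.
- Client $k$ has $K-1$ equally likely start states, indexed by $j\ne k$. It has one state in each later layer of the chain.
- The base policy goes with probability $\alpha<\delta$ at every layer. We fix $\alpha$ in Step B.

Take orthonormal vectors $e_1,\dots,e_K,f_2,\dots,f_{H-1}$ and a number $g\in[1/2,1]$. Stopping has feature zero. For client $k$, going has feature $ge_j$ at start state $j$, feature $f_h$ at layer $1<h<H$, and feature $e_k$ at layer $H$. These vectors are linearly independent, so Assumption 1 holds for every $\beta$. We write $\theta^j=\langle\theta,e_j\rangle$.

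Steps B and C hold for all $\beta>0$ and $g\in[1/2,1]$. They use the fact that a regularized value is at most the corresponding success probability.

**B. Centralized ascent is trapped.** Let $x=\sigma^{-1}(\delta)-\sigma^{-1}(\alpha)>0$, and consider the region $\max_j\theta^j\le x$. In this region every client goes at layer $H$ with probability at most $\delta$. Going from a start state thus succeeds with probability at most $c_2+\delta=c_1-\delta$.

Let $u_j$ be the probability of going at start state $j$. Each index $j$ has pooled probability $1/K$, so
$$J_{\rm pool}(\theta)\le\text{pooled success rate}\le c_1-\frac\delta K\sum_ju_j\le\varepsilon.$$
On the boundary of the region, some $u_j$ is at least $\sigma(\sigma^{-1}(\alpha)+x/2)$. This quantity has order $\sqrt\alpha$ as $\alpha\to0$. Fix $\alpha$ so small that it exceeds $K\alpha/\delta$.

Then $J_{\rm pool}<c_1-\alpha$ on the boundary, whereas $J_{\rm pool}(0)\ge(1-\alpha)c_1\ge c_1-\alpha$. A continuous nondecreasing path from $0$ cannot leave the region. This proves (a).

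**C. Short rounds are trapped.** Call a layer *blocked* if the probability of going there is at most $\alpha$. Suppose that some layer after $h$ is blocked. The value of going at layer $h$ is then at most $c_{h+1}+\alpha\le c_h-\delta$. By Step E of Appendix A, one natural step sets the log-odds of going at layer $h$ at least $\delta/\beta$ below their base value. In particular it blocks layer $h$.

Assume that the broadcast model has $\theta^j\le0$ for all $j$, as $\theta_0$ does. Then layer $H$ is blocked for every client. By induction, after $i$ local steps with $1\le i\le H-1$, the log-odds at layers $1,\dots,H-i$ are at least $\delta/\beta$ below their base value. For $\tau<H$ this includes the start states.

Since $g\le1$, client $k$ returns $\theta^j\le-\delta/\beta$ for every $j\ne k$. It also returns $\theta^k=1/\beta$. Each averaged coordinate is therefore at most
$$\frac{1-(K-1)\delta}{K\beta}\le0.$$
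The assumption thus persists in every round, and the success rate stays at most $c_1+\alpha\le\varepsilon$. This proves (b).

**D. The optimum is shared.** Choose $\beta$ with $\beta H\log(1/\alpha)\le\varepsilon$. Always going has regularized value at least $1-\varepsilon$ from every layer. So the optimal policy succeeds with probability at least $1-\varepsilon$, and the optimal value $V$ at layer 2 lies in $[1-\varepsilon,1]$. This value is the same for all clients and does not depend on the features.

Set $g=V-c_1\in[1/2,1]$. Relative to the base policy, the optimal log-odds are $1/\beta$ at layer $H$ and $g/\beta$ at every start state. Taking $\theta^j=1/\beta$ for all $j$ realizes both. The optimal log-odds at each middle layer are common to all clients and are realized by the coordinate along $f_h$.

For the last assertion of Theorem 2, take $g=1-c_1$ instead. The unregularized optimal action values then have the common weight $\sum_je_j+\sum_{1<h<H}(1-c_h)f_h$. $\square$

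## C PROOF OF THE EXACT VALUE OF LOCAL TRAINING

### C.1 PROOF SKETCH

The dynamics (2) increase the mean of $\Psi_\lambda(z_i)$. The margin forces every $|z_i|$ to infinity, where $\Psi_\lambda$ and $\sigma$ agree. This gives the lower bound on $W_\lambda$, and a construction with features at many scales matches it.

For large $\lambda$, local training sends every logit between $-\log\lambda$ and $(\log\lambda)/m$ to about $(\log\lambda)/m$. The graph of $\psi_\lambda$ is then nearly a triangle, and a fraction $1/(m+1)^2$ of its area lies to the right of zero.

### C.2 A MORE DETAILED PROOF

From the definition of $v$,
$$0<v\le\tfrac12,\qquad|v'|\le Gv,\qquad v(z)\asymp\sigma(z)\sigma(-z)^m.$$
Write $\psi=\psi_\lambda$, $\Psi=\Psi_\lambda$ and $Z=\int\psi$. We have $\psi'\ge-1$: for $\lambda>0$ because $\Phi_\lambda$ is increasing, and for $\lambda=0$ because $\eta\le2/G$. Also $\psi\asymp v$, with constants that may depend on the parameters. For $\lambda>0$ this follows from $\psi(z)=\int_0^\lambda v(\Phi_sz)\,ds$.

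**A. A potential.** Let
$$U(\theta)=\frac ZK\sum_i\Psi(z_i)\in[0,nZ].$$
Then (2) reads $\theta_{t+1}=\theta_t+\nabla U(\theta_t)$. Orthonormality within clients gives $\nabla^2U\succeq-I$. Hence, for every vector $\xi$,
$$U(\theta+\nabla U+\xi)\ge U(\theta)+\tfrac12\|\nabla U\|^2-\tfrac12\|\xi\|^2.\tag{8}$$
Separability gives
$$\|\nabla U\|\ge\frac\gamma K\sum_i\psi(z_i).\tag{9}$$
With $\xi=0$, the sequence $U(\theta_t)$ increases to a limit and $\nabla U(\theta_t)\to0$. By (9), every $|z_i|\to\infty$, so $\sigma(z_i)-\Psi(z_i)\to0$. Thus $\lim_tP(\theta_t)$ exists, and
$$\lim_tP(\theta_t)=\lim_t\frac{U(\theta_t)}{nZ}\ge\frac{U(0)}{nZ}\ge\Psi(b),\qquad b:=\sigma^{-1}(\alpha).$$

**B. The bound is tight.** Constants in this step may depend on $\psi$, $b$ and $\delta$.

**Lemma 4.** *Let $\delta>0$ satisfy $q:=\Psi(b)+\delta<1$. There are $\nu>0$ and finitely many slopes $a_j$ with $\nu<|a_j|\le1/2$, with positive rational weights $\omega_j$ summing to one, such that the positive slopes have total weight at most $q+\delta$ and*
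$$\sum_j\omega_j(a_j-\nu)\,\psi(b+a_j'u)\ge0\quad\text{whenever }u\ge0\text{ and }|a_j'-a_j|\le\nu.\tag{10}$$

*Proof.* Let $h(u)=q\Psi(b+Ru)+(1-q)\Psi(b-u)$, and choose $r_0>0$ with $q\Psi(b+r_0)>\Psi(b)$. For large $R\ge1$ we have $h'>0$ on $[0,r_0/R]$. Beyond that interval, $h>h(0)$ by the choice of $r_0$. Also $|h(u)-q|\le Ce^{-u}$.

Let $s$ have density $\rho s^{\rho-1}$ on $(0,1]$, where $0<\rho\le1$, and put $f(u)=\mathbb E\,h(su)$. Then $uf'(u)=\rho(h(u)-f(u))$. We show that $f'>0$ on $[0,\infty)$ when $\rho$ is small. Uniformly in $u\ge1$,
$$u^\rho(f(u)-q)=\rho\int_0^u(h(r)-q)\,r^{\rho-1}dr=-\delta+O(\rho).$$
For small $\rho$, it follows that $f(u)\le q-\delta/(2u)<h(u)$ beyond some $u_0$ independent of $\rho$. On $(0,u_0]$ we have $h(u)-h(0)\ge cu$ and $f(u)-h(0)\le C\rho u$, so again $h>f$ for small $\rho$. Finally, $f'(0)=h'(0)\,\mathbb Es>0$.

Let $a=Rs$ with probability $q$, and $a=-s$ otherwise. Positivity of $f'$ means that
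$$\mathbb E[a\,\psi(b+au)]>0\quad\text{for all }u\ge0.$$
Conditioning on $a\notin(-s_0,0)$ preserves this inequality. For small $s_0>0$, the conditional probability of $a>0$ is less than $q+\delta$.

Approximate the conditional law weakly by finitely supported laws on $[-1,-s_0]\cup(0,R]$ with rational weights. Take $\nu$ smaller than $s_0/(16m)$ and than every positive atom. In (10), all positive atoms then contribute nonnegative terms. Recall that $ce^{-m|z|}\le\psi(z)\le Ce^{-|z|}$.

- The atoms in $[s_0/(8m),s_0/(4m)]$ keep a fixed positive weight and contribute at least $c'e^{-s_0u/2}$.
- The negative atoms contribute at least $-C'e^{-3s_0u/4}$.

So (10) holds beyond some $u_1$, uniformly over $\nu$ and over sufficiently fine approximations. On $[0,u_1]$ it holds by uniform continuity, once the approximation is fine enough and $\nu$ is small enough. Dividing all slopes and $\nu$ by $2R$ preserves (10) and gives $|a_j|\le1/2$. $\square$

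First let $n=1$. Choose $K\ge1/(\nu^2\min_j\omega_j)$ with every $\omega_jK$ an integer. Assign slope $a_j$ to $\omega_jK$ clients. With orthonormal $e_0,\dots,e_K$, a client $i$ of slope $a$ gets
$$b_i=b,\qquad\phi_i=ae_0+\sqrt{1-a^2}\,e_i.$$
The direction $\sum_{i\ge1}e_i$ separates these tasks.

By symmetry, clients with the same slope have the same logit $z_j$. Let $N_j$ be the sum of their past values of $\psi(z_j)$. Then
$$u:=\langle\theta,e_0\rangle=\sum_j\omega_ja_jN_j,\qquad z_j=b+a_ju+(1-a_j^2)N_j/K.$$
We claim that $u\ge\nu\sum_j\omega_jN_j$ in every round. This is true initially. When it holds, $N_j/K\le\nu u$, so (10) applies. It shows that the next increment of $u$ is at least $\nu$ times that of $\sum_j\omega_jN_j$. The claim follows, and $u$ is increasing.

If $u$ were bounded, all $N_j$ and $z_j$ would be bounded. The increments $\psi(z_j)$ of $N_j$ would then be bounded away from zero, a contradiction. So $u\to\infty$, and $z_j\le b+(a_j+\nu)u\to-\infty$ for every negative slope. Hence $\lim_tP(\theta_t)\le\Psi(b)+2\delta$.

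For general $n$, take $n$ orthogonal copies of this construction and give each client one task from each copy. The copies evolve independently. We have proved $W_\lambda(\alpha)=\Psi_\lambda(b)$. Since $v\le C\sigma'$, we also obtain $W_0(\alpha)\le C\alpha$.

**C. Long local training.** From here on, constants depend only on $G$. Let $\Lambda=\log\lambda$ be large, and define $y(z)=\int_0^zdu/v(u)$. Then $y(\Phi_sz)=y(z)+s$. Moreover $y(z)\asymp e^{mz}$ for $z\ge1$, and $-y(z)\asymp e^{-z}$ for $z\le-1$. For a suitable constant $C_0$ there are three regimes.

- On $I=[-\Lambda+C_0,\Lambda/m-C_0]$ we have $|y(z)|\le\lambda/2$. Hence $\psi(z)=\Lambda/m-z+O(1)$.
- Outside $I'=[-\Lambda-C_0,\Lambda/m+C_0]$ we have $|y(z)|\ge2\lambda$. The flow moves $z$ by $O(1)$, so $\psi=O(\lambda v)$. This region contributes $O(1)$ to $Z$.
- On $I'\setminus I$, which has bounded length, monotonicity of $\Phi_\lambda$ gives $\psi=O(\Lambda)$.

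Consequently $\sup\psi=O(\Lambda)$ and $Z=\frac12(1+1/m)^2\Lambda^2+O(\Lambda)$, and
$$\Psi(z)=1-\Big(\frac{1-mz/\Lambda}{m+1}\Big)^2+O(1/\Lambda)\qquad(z\in I).\tag{11}$$
This completes (a). We also have, for all $z$,
$$\Psi(z)-\sigma(z)\le C\,\frac{1+\psi(z)}\Lambda.\tag{12}$$
Indeed, to the left of $I$, (11) and monotonicity give $\Psi=O(1/\Lambda)$. From there up to $\Lambda/(2m)$, we have $\psi\ge\Lambda/(3m)$. Beyond that point, $1-\sigma\le e^{-\Lambda/(2m)}$.

**D. Any local training helps on hard tasks.** Let $m=1$. As a function of $p=\sigma(z)$, $v$ is the Bernstein polynomial of $\sqrt{p(1-p)}$. It is concave, symmetric and nonconstant. Thus $V:=v\circ y^{-1}$ is even and strictly decreasing on $[0,\infty)$.

In the coordinate $y$, the distribution $\Psi_0$ has density proportional to $V(y)^2$. The distribution $\Psi_\lambda$ is a mixture, over $s\in(0,\lambda)$, of the laws with density proportional to $V(y)V(y+s)$. Fix such an $s$, and let $y_0=y(b)\le0$.

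- If $y_0>-s/2$, this law gives mass more than $1/2$ to $(-\infty,y_0]$, because it is symmetric about $-s/2$. On the other hand $\Psi_0(b)\le1/2$.
- If $y_0\le-s/2$, then $V(y+s)>V(y)$ for $y<y_0$. Also $\int V(y)V(y+s)\,dy\le\int V^2$ by Cauchy–Schwarz.

In both cases the mass of $(-\infty,y_0]$ exceeds $\Psi_0(b)$. This proves (b).

**E. The sampled algorithm.** We may assume that each error term in (c) is small, since otherwise the bound is trivial.

We first bound the derivatives of the flow. The function $s\mapsto1/v(\Phi_sz)$ has derivative $-v'/v\in[-G,G]$. Therefore
$$\Phi_s'(z)=\frac{v(\Phi_sz)}{v(z)}\le1+\frac{Gs}2.$$
Differentiating once more gives $|\Phi_s''|\le G\Phi_s'(\Phi_s'+1)=O(\lambda^2)$ for $s\le\lambda$.

Fix a task, and let $z^{(j)}$ be its logit after $j$ local steps. By orthonormality, this logit changes only when the task is drawn. Its increment lies in $[0,\eta/2]$ and has conditional mean $\eta v(z^{(j)})/n$. Put
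$$Y_j=\Phi_{\lambda-j\eta/n}(z^{(j)}).$$
Taylor expansion about $z^{(j)}$ writes $Y_{j+1}-Y_j$ as a martingale difference of size $O(\lambda\eta)$ plus a remainder $O(\lambda^2\eta^2)$. Summing over the $\tau=n\lambda/\eta$ steps, and using $n\lambda^3\eta\le1$, gives
$$\mathbb E\big(z^{(\tau)}-\Phi_\lambda(z^{(0)})\big)^2=O(n\lambda^3\eta).$$

A client's update is the sum of its logit changes multiplied by its orthonormal features. Its noiseless update has squared norm $O(n\Lambda^2)$. Hence $\theta_{t+1}=\theta_t+\nabla U(\theta_t)+\xi_t$, where
$$\frac{\mathbb E\|\xi_t\|^2}{nZ}\le\chi:=C\Big(\frac1M+n\lambda^3\eta\Big).$$
The term $1/M$ comes from client sampling and is absent if $M=K$. Summing (8) gives
$$\frac{\mathbb E\,U(\tilde\theta)}{nZ}\ge\Psi(\log\alpha)-T\chi,\qquad\mathbb E\|\nabla U(\tilde\theta)\|^2\le nZ\Big(\frac2T+\chi\Big),$$
where we used $b_i\ge\log\alpha$.

By (9), $Z=O(\Lambda^2)$ and $T\chi\le1$, the expected mean of $\psi(z_i)/\Lambda$ at $\tilde\theta$ is $O(1/(\gamma\sqrt{nT}))$. Averaging (12) over the tasks now yields
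$$\mathbb E\,P(\tilde\theta)\ge\Psi(\log\alpha)-T\chi-C\Big(\frac1\Lambda+\frac1{\gamma\sqrt{nT}}\Big).$$
Finally, (11) gives $\Psi(\log\alpha)\ge1-(m+1)^{-2}-C\log(2/\alpha)/\Lambda$. This proves (c). $\square$
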